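# A Sharp Spectral Transition for Bidirectional and Causal Attention with Isotropic Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the limiting singular spectrum of softmax attention when the score matrix is invariant in law under rotations of token space. The logits are of order one, but the scores may have any rank and any spectrum, and queries may be correlated with keys. There are two phases, separated by the point where the top score singular value equals $\ell/\sqrt2$, with $\ell$ the context length.

Below this point, bidirectional attention has an explicit product spectrum, and the causal mask spreads each of its modes into a band of order $\log\ell$ singular values. For a fixed head dimension, the causal effective rank is $\ell^{1/3+o(1)}$. Above it, a few columns carry almost all of the Frobenius norm, and the stable rank converges in law to a finite random variable under both masks. If the top spike is repeated, the two masks have the same Poisson–Dirichlet limit spectrum. Logarithmic growth of the causal stable rank therefore holds below the threshold and fails above it.

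## 1 Introduction

A Transformer head [1] turns the queries and keys of $\ell$ tokens into scores $S=QK^\top/\sqrt{d_{qk}}$, and then into a stochastic matrix $A=\operatorname{softmax}(S)$. The singular values of $A$ tell us how many token directions survive the layer. Random matrix theory describes them for unmasked attention at initialization. Much less is known when the scores have a few dominant directions, as trained scores do, or when a causal mask is present.

Li and Yao [2] gave evidence that trained heads are roughly isotropic in token space. They then analyzed a canonical surrogate, in which $S=U\Sigma V^\top$ is replaced by the diagonal matrix $\Sigma$. In the surrogate, $k$ spikes above $\log\ell$ give bidirectional stable rank $k+1$ and causal stable rank of order $\log\ell$.

They leave open what happens to $\operatorname{softmax}(S)$ itself, and their measurements show that the question matters. For GPT-2 at length 1,024, the median stable rank is 27.51 for the surrogate and 1.18 for real attention. This paper solves the isotropic model without the diagonal replacement.

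**From isotropy to the spectrum.** A spike of size $s$ with a random orientation changes a typical logit by about $s/\ell$, so the relevant spike scale is $\ell$. At this scale, attention samples a Gaussian transition kernel. If the kernel is square integrable, all keys contribute and the limit spectrum is deterministic. Once $s_1/\ell$ exceeds $1/\sqrt2$, the squared column norms have a tail of index below one, and the most extreme keys determine the spectrum.

**Main contributions.**

- Below the threshold, we find the limiting singular values, eigenvalues and stable rank of bidirectional attention (Theorem 1).
- In the same phase, we express the causal singular spectrum exactly in terms of the bidirectional one (Theorem 2).
- Above the threshold, we identify the random limit of the whole normalized singular spectrum under both masks. We also find the weights and positions of the columns that produce it (Theorem 3).
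- For heads of bounded rank below the threshold, the causal effective rank has exponent $1/3$ (Theorem 4). This exponent was left open in [2] even for $S=0$.

## 2 Related work

**Collapse in depth.** Dong et al. [3] and Noci et al. [4] study the loss of rank caused by stacking attention layers. Our results concern one layer and a growing context.

**Collapse in width.** Nait Saada et al. [5] model attention by a Markov matrix with independent weights. Hayase, Collins and Karakida [6] find the bulk singular-value law for Gaussian queries and keys whose dimension is proportional to $\ell$. In that setting, Hayase and Karakida [7] treat several heads and the stable rank, and Jerschow [8] rules out non-leading outliers. The model of [6, 8] is the unmasked, spike-free case of ours.

Individual rows condense when the logits diverge [9] or the weights have infinite mean [10]. The transition studied here occurs with logits of order one, while a typical row is still diffuse.

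**Long Gaussian contexts.** Bohbot et al. [11] and Boursier and Boyer [12] study the convergence of attention outputs to their population limit. The closest work to ours is that of Yang [13], for independent Gaussian tokens in fixed dimension. Yang studies the output noise generated by independent values, whose conditional mean square is $\|A\|_{\mathrm F}^2/\ell$. The threshold $1/\sqrt2$, the exponent in Theorem 3(1), and the logarithmic causal factor all appear there for this scalar quantity.

That quantity does not determine the operator norm, the stable rank or the individual singular values. We determine these, with no restriction on the dimension. Attention sinks were observed in [14], and Kim et al. [15] relate them to spectral spikes.

**Tools.** The comparison of a kernel matrix with its integral operator follows Koltchinskii and Giné [16]. Mehler's formula and the product spectrum of Gaussian transition operators are classical [17]. The logarithmic spectral density of the matrix $1/\max(i,j)$, which is the case $S=0$ of Theorem 2(1), is known; see Pushnitski [18] and Štampach [19]. Extreme entries govern the top spectrum of heavy-tailed matrices [20], and we use the analogous idea for columns. The Gram–Schmidt coupling of Haar and Gaussian matrices is standard [21].

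## 3 Main results

### 3.1 Setup

Let $S$ be a random real $\ell\times\ell$ matrix with singular values $s_1\ge s_2\ge\cdots$. Let $M_{ij}=-\infty$ for $j>i$ and $M_{ij}=0$ otherwise. With softmax taken along rows, put
$$A_{\mathrm b}=\operatorname{softmax}(S),\qquad A_{\mathrm c}=\operatorname{softmax}(S+M).$$
Write $\sigma_j(A)$ for the ordered singular values and $\|A\|_*$ for their sum. The stable rank is $\operatorname{srank}(A)=\|A\|_{\mathrm F}^2/\|A\|_{\mathrm{op}}^2$. The effective rank $\operatorname{erank}_1(A)$ is the exponential of the entropy of $(\sigma_j(A)/\|A\|_*)_j$. Limits are taken as $\ell\to\infty$, in probability unless stated otherwise.

**Assumption 1 (Token-space isotropy).** For every orthogonal matrix $O$, the matrices $OSO^\top$ and $S$ have the same law.

**Assumption 2 (Spike–bulk profile).** The sequence $\operatorname{tr}S/\ell$ is tight. There are constants $\theta_1\ge\theta_2\ge\cdots\ge0$ and $v\ge0$ such that
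$$\frac{s_a}{\ell}\to\theta_a\quad\text{for each }a,\qquad \frac{\|S\|_{\mathrm F}^2}{\ell^2}\to v+\sum_a\theta_a^2<\infty .$$

The $\theta_a$ are the spikes and $v$ is the bulk variance. Note that $\operatorname{tr}S/\ell$ is the mean self-logit and $\|S\|_{\mathrm F}^2/\ell^2$ is the mean squared logit. Any deterministic sequence of matrices for which these two are bounded satisfies Assumption 2 along a subsequence.

The assumptions cover three standard models.

- $S=U\Sigma V^\top$ with independent Haar factors and any $\Sigma$ having such a profile.
- Independent $\mathcal N(0,C)$ tokens with arbitrary fixed weights. Here $v=0$, and the $\theta_a$ are the singular values of $C^{1/2}W_QW_K^\top C^{1/2}/\sqrt{d_{qk}}$.
- The initialization model of [6]. Here every $\theta_a$ vanishes, and $v$ is the squared inverse temperature.

### 3.2 Bidirectional attention

Suppose $\theta_1<1/\sqrt2$, and define $r_a\in[0,1)$ by
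$$\theta_a^2=\frac{r_a^2}{1+r_a^4}.$$
Let $\tau_1\ge\tau_2\ge\cdots$ be the decreasing rearrangement of the numbers
$$\prod_a(1+r_a^4)^{1/4}\,r_a^{\,k_a},\tag{1}$$
where $(k_a)$ runs over finitely supported sequences of nonnegative integers and $0^0=1$. Put
$$\mathcal R=e^{v}\prod_a\frac1{1-r_a^2}.$$

**Theorem 1 (Bidirectional spectrum).** Under Assumptions 1 and 2 with $\theta_1<1/\sqrt2$, the following hold.

1. **Singular values.** $\sigma_j(A_{\mathrm b})\to\tau_j$ for every $j$.
2. **Stable rank.** $\operatorname{srank}(A_{\mathrm b})\to\mathcal R$.
3. **Eigenvalues.** Suppose also that the eigenvalues of $S/\ell$, listed by decreasing modulus, converge termwise to constants $\xi_a$. Then the eigenvalues of $A_{\mathrm b}$ converge, with multiplicity and locally on $\mathbb C\setminus\{0\}$, to the products $\prod_a\xi_a^{k_a}$.

Each nonzero spike thus generates an infinite geometric family of modes. The bulk generates none, but it multiplies the stable rank by $e^v$. A fixed number of spikes of size $o(\ell)$ leaves no trace in these limits.

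### 3.3 Causal attention

Let $A_{\mathrm c}^\circ$ be $A_{\mathrm c}$ with its first $\lceil e^{\sqrt{\log\ell}}\rceil=\ell^{o(1)}$ rows set to zero. This removes the earliest rows, which see too few keys to average over them.

**Theorem 2 (Causal spectrum).** Under Assumptions 1 and 2 with $\theta_1<1/\sqrt2$, the following hold.

1. **Counting law.** For every $t>0$,
$$\frac{\#\{j:\sigma_j(A_{\mathrm c})>t\}}{\log\ell}\to\frac1\pi\sum_j\sqrt{\Big(\frac{\tau_j^2}{t^2}-\frac14\Big)_+}.$$
2. **Stable rank.** $\|A_{\mathrm c}\|_{\mathrm F}^2/\log\ell\to\tau_1^2\mathcal R$, and $\|A_{\mathrm c}\|_{\mathrm{op}}$ is tight. Hence $\operatorname{srank}(A_{\mathrm c})=\Theta_{\mathbb P}(\log\ell)$.
3. **Exact ratio.** $\|A_{\mathrm c}^\circ\|_{\mathrm{op}}\to2\tau_1$, and
$$\frac{\operatorname{srank}(A_{\mathrm c}^\circ)}{\operatorname{srank}(A_{\mathrm b})\,\log\ell}\to\frac14 .$$

### 3.4 The sink phase

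Suppose $\theta_1>1/\sqrt2$, and put
$$\gamma_a=\frac{4\theta_a^2}{1+2\theta_a^2},\qquad \alpha=\frac1{\gamma_1}=\frac12+\frac1{4\theta_1^2}\in\Big(\frac12,1\Big).$$
Let $w_1>w_2>\cdots$ be a Poisson process on $(0,\infty)$ with intensity $\alpha u^{-\alpha-1}du$. The law of $(w_k/\sum_jw_j)_k$ is the Poisson–Dirichlet law $\mathrm{PD}(\alpha,0)$ [22]. Attach to each point an independent uniform position $t_k\in(0,1)$.

Next define overlaps, with $\rho_{kk}=1$. If $\theta_2=\theta_1$, set $\rho_{jk}=0$ for $j\ne k$. If $\theta_2<\theta_1$, take independent uniform signs $\chi_k$ and independent variables $\zeta_{ka}\sim\mathcal N(0,(1-\alpha\gamma_a)^{-1})$ for $a\ge2$, and set
$$\rho_{jk}=\mathbf 1\{\chi_j=\chi_k\}\exp\Big(-v-\frac18\sum_{a\ge2}\gamma_a(\zeta_{ja}-\zeta_{ka})^2\Big),\qquad j\ne k .$$

Finally, define the infinite random matrix
$$\mathcal G_{jk}=\sqrt{w_jw_k}\;\rho_{jk}\,h(t_j,t_k),\qquad 
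h(t,t')=\begin{cases}1&\text{for }A_{\mathrm b},\\ 1/\max(t,t')-1&\text{for }A_{\mathrm c}.\end{cases}$$

**Theorem 3 (Spectrum above the threshold).** Under Assumptions 1 and 2 with $\theta_1>1/\sqrt2$, let $A$ be $A_{\mathrm b}$ or $A_{\mathrm c}$. The matrix $\mathcal G$ is almost surely positive semidefinite with finite trace, and the following hold.

1. **Operator norm.** $\displaystyle\frac{\log\|A\|_{\mathrm{op}}^2}{\log\ell}\to\frac{2\theta_1^2-1}{2\theta_1^2+1}$.
2. **Singular values.** In law, in the space $l^1$ of summable sequences,
$$\Big(\frac{\sigma_j(A)^2}{\|A\|_{\mathrm F}^2}\Big)_j\Longrightarrow\Big(\frac{\lambda_j(\mathcal G)}{\operatorname{tr}\mathcal G}\Big)_j .$$
If $\theta_2=\theta_1$, the limit is $\mathrm{PD}(\alpha,0)$ for both masks.
3. **Stable rank.** $\operatorname{srank}(A)\Longrightarrow\operatorname{tr}\mathcal G/\|\mathcal G\|_{\mathrm{op}}$. The limit has mean at most $4\theta_1^2/(2\theta_1^2-1)$, with equality if $\theta_2=\theta_1$.
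4. **Sink columns.** The ordered column energies $|Ae_j|^2/\|A\|_{\mathrm F}^2$ converge in law to $\mathrm{PD}(\alpha,0)$. The relative positions $j/\ell$ of the largest columns become independent. Their limit law is uniform for $A_{\mathrm b}$ and $\operatorname{Beta}(1-\alpha,1+\alpha)$ for $A_{\mathrm c}$.

By a sink we mean a column that holds a nonvanishing share of $\|A\|_{\mathrm F}^2$. Although the tokens are exchangeable, causal sinks favor the start of the context: their limiting mean position is $(1-\alpha)/2<1/4$.

For scores of rank one, the bidirectional $\mathcal G$ has rank two, and its nonzero eigenvalues are independent positive $\alpha$-stable variables. The limiting stable rank then lies between 1 and 2.

### 3.5 Encoder versus decoder

The table compares the two phases with the canonical model of [2], taken with $k$ spikes and a bounded bulk.

| | Canonical model | $\theta_1<1/\sqrt2$ | $\theta_1>1/\sqrt2$ |
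|---|---|---|---|
| Operator norm | bounded | tight | a power of $\ell$ |
| Bidirectional stable rank | $k+1$ | $\mathcal R$ | finite random limit |
| Causal stable rank | order $\log\ell$ | order $\log\ell$ | finite random limit |

In both phases $\|A\|_{\mathrm F}^2=o_{\mathbb P}(\ell)$. The empirical laws of the singular values and of the eigenvalues therefore tend to $\delta_0$, as in the canonical model. This shows how close empirical spectral laws can coexist with very different stable ranks, as reported in [2].

Below the threshold, the effective rank of a decoder grows much faster than its stable rank.

**Theorem 4 (Cube-root law).** Under Assumptions 1 and 2 with $\theta_1<1/\sqrt2$, suppose that $\operatorname{rank}S\le d$ for a fixed $d$. Then
$$\frac{\|A_{\mathrm c}\|_*}{\log^2\ell}\to\frac1{2\pi}\sum_j\tau_j,\qquad \frac{\log\operatorname{erank}_1(A_{\mathrm c})}{\log\ell}\to\frac13 .$$

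## 4 Conclusion

Under token-space isotropy, the spikes $\theta_a$ and the bulk variance $v$ determine the limiting singular spectrum of attention, except at the boundary $\theta_1=1/\sqrt2$, which we do not treat. The causal mask multiplies the stable rank by a factor of order $\log\ell$ only below that boundary.

Exact isotropy excludes positional structure and gives the keys Gaussian tails, on which Theorem 3 relies. The theorem supplies a mechanism for a small causal stable rank such as the one measured in [2]. We have run no experiments, and we do not claim that the first-token sinks of trained models arise in this way.

## Appendix A. Auxiliary estimates

### A.1 Reduction and notation

Conjugate $S$ by an independent Haar matrix $O$ and condition on the original $S$. It then suffices to treat $S=\ell\,OBO^\top$, where $B=B_\ell$ is deterministic and $\ell B$ satisfies Assumption 2. Indeed, a statement valid along every such sequence holds uniformly over matrices with a given trace bound whose profiles converge at a given rate.

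We may take $B^\top B=\operatorname{diag}(\theta_{a,\ell}^2)$ in decreasing order. Then $\theta_{a,\ell}^2\le C/a$. With $x_i=\sqrt\ell\,O^\top e_i$ we have $S_{ij}=x_i^\top Bx_j$, and the $x_i$ are exchangeable. All estimates below are for large $\ell$.

Let $n_i=\ell$ in the bidirectional case and $n_i=i$ in the causal case. Define
$$H_{ij}=\frac{\mathbf 1\{j\le n_i\}}{n_i},\qquad K(x,y)=e^{x^\top By-|B^\top x|^2/2},\qquad K_{ij}=K(x_i,x_j).$$
Then $A_{ij}=H_{ij}K_{ij}/Z_i$, where $Z_i=\sum_jH_{ij}K_{ij}$.

We use Hardy's inequality $\|H\|_{\mathrm{op}}\le2$. We also use Mirsky's inequality, $\sum_j|\sigma_j(X)-\sigma_j(X')|^p\le\sum_j\sigma_j(X-X')^p$ for $p=1,2$.

The letters $g,g',g_i$ denote independent standard Gaussian vectors in $\mathbb R^\ell$, with law $\nu$. Call a deterministic matrix $D$ *tame* if $\|D\|_{\mathrm F}+|\operatorname{tr}D|=O(1)$. If $D$ is tame and symmetric, and $D\preceq(1-c)I$ for a fixed $c>0$, then $\mathbb Ee^{g^\top Dg/2}=\det(I-D)^{-1/2}=O(1)$. This gives
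$$\mathbb P(|B^\top g|^2>t)\le Ce^{-t/(2\theta^2)}\quad\text{for each }\theta>\theta_1,\tag{2}$$
$$\mathbb EK(g,g)^s\le C\quad\text{for each }s\in(0,1),\text{ and for some }s\in(1,2)\text{ if }\theta_1<1,\tag{3}$$
$$\mathbb EK(g,g')^{p_0}\le C\quad\text{for some }p_0>2\text{ if }\theta_1<1/\sqrt2.\tag{4}$$
For (3), use $B+B^\top-BB^\top=I-(I-B)(I-B)^\top$. For (4), use $\mathbb EK(x,g')^p=e^{p(p-1)|B^\top x|^2/2}$.

An event is *negligible* if its probability is $O(e^{-c\log^2\ell})$. Such events can be ignored in expectations of variables bounded by a power of $\ell$.

### A.2 Gaussian coupling

**Lemma 1.** Let $p\le\log\ell$. Realize $x_1,\dots,x_p$ by applying Gram–Schmidt to $g_1,\dots,g_p$ and rescaling to length $\sqrt\ell$. Let $D$ be tame. Outside a negligible event, $|g_i^\top Dg_j|\le\log^2\ell$ for all $i,j\le p$, and replacing either or both of $g_i,g_j$ by $x_i,x_j$ changes this form by at most $\ell^{-1/3}$.

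*Proof.* The first bound is the Hanson–Wright inequality. By Bernstein's inequality, outside a negligible event the matrix $(g_i^\top g_j/\ell)$ equals $I+\Xi$ with $\|\Xi\|_{\mathrm F}\le\ell^{-1/2}\log^2\ell$.

Its Cholesky factor $I+\Delta$ satisfies $\sqrt2\|\Delta\|_{\mathrm F}-\|\Delta\|_{\mathrm F}^2\le\|\Xi\|_{\mathrm F}$. Continuity along $I+t\Xi$ gives $\|\Delta\|_{\mathrm F}\le\|\Xi\|_{\mathrm F}$. Since $(x_1,\dots,x_p)=(g_1,\dots,g_p)(I+\Delta)^{-1}$, each form changes by $O(\ell^{-1/2}\log^5\ell)$. ∎

By exchangeability, the lemma applies to any $p$ indices in any order. The replacements multiply values of $K$ by $1+O(\ell^{-1/3})$. Each $g_i$ is independent of the vectors $x_j$ constructed before it.

### A.3 Removing the normalizer

Put $\hat A_{ij}=1\wedge H_{ij}K_{ij}$ for $i\ne j$, and $\hat A_{ii}=0$.

**Lemma 2.** Let $0<\kappa<\min(1,\theta_1^{-2})$. For every sufficiently small $\delta>0$ there are $\eta>0$ and a decomposition $A=\hat A+E+F$ with the following properties. The matrix $F$ vanishes on diagonal and masked entries, and, with $n=n_i$,
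$$\mathbb E\sum_jE_{ij}^2\le Cn^{-\kappa},\qquad 
\mathbb E[F_{ij}^2\mid x_i,x_j]\le C\hat A_{ij}^2\big(n^{-\eta}+\mathbf 1\{K_{ij}>n^{1-\delta}\}\big)+Cn^{-4}.$$
If $\theta_1<1$, the same holds for some $\kappa>1$.

*Proof.* We may assume that $n$ is large. Put $b=|B^\top x_i|$. Call row $i$ *good* if $b^2\le2(1-\delta)\log n$ and $K_{ii}\le n^{1-\delta}$. Let $F$ keep the off-diagonal entries of $A-\hat A$ that lie in good rows and satisfy $|S_{ii}|,|S_{ij}|\le2\log^2\ell$. Let $E$ be the remainder.

**The matrix $F$.** Condition on $x_i,x_j$ satisfying these requirements. The vector $(S_{ik})_{k\ne i,j}$ is uniform on the sphere of squared radius $\ell b^2-S_{ii}^2-S_{ij}^2$. Represent its direction by a standard Gaussian vector $z$. Then $\max_k|S_{ik}-bz_k|\le\ell^{-1/3}$ outside a negligible event.

Put
$$W=\frac1n\sum_{k\le n,\ k\ne i,j}e^{bz_k-b^2/2}.$$
Restrict each summand to the event $z_k\le b+\frac\delta4\sqrt{\log n}$. A restricted summand is at most $n^{1-\delta/2}$, and its mean lies in $[1-n^{-\eta},1]$ with $\eta=\delta^2/32$. The variance bound and Chernoff's inequality give
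$$\mathbb E|W-1|\le Cn^{-\eta},\qquad\mathbb P(W<1/2)\le e^{-cn^{\delta/2}}.$$

Hence, outside an event of probability $O(n^{-4})$,
$$Z_i=(1+O(\ell^{-1/3}))W+(K_{ii}+K_{ij})/n\ge1/4 .$$
In that case $A_{ij}\le4\hat A_{ij}$. If also $K_{ij}\le n^{1-\delta}$, then $F_{ij}^2=\hat A_{ij}^2(1-1/Z_i)^2\le12\hat A_{ij}^2|Z_i-1|$. Since always $|F_{ij}|\le1$, the bound on $F$ follows.

**The matrix $E$.** By (2), (3) and Lemma 1, a row is bad with probability $O(n^{-(1-\delta)/\theta^2}+n^{-(1-\delta)s})$.

A coordinate of a uniform vector on a sphere has moment generating function at most that of a Gaussian with the same variance. So $\mathbb E[K_{ij}\mid x_i]\le e^{b^2/(2\ell-2)}\le C$ for $j\ne i$. Given $x_i$, a bad row therefore contributes at most $\mathbb E[\sum_j(A_{ij}+\hat A_{ij})\mid x_i]\le C$.

In a good row, the lower bound on $Z_i$ and (3) show that the diagonal entry contributes $O(n^{-s})$. The remaining entries vanish outside a negligible event. Choosing $\theta$, $s$ and then $\delta$ gives the stated values of $\kappa$. ∎

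### A.4 Traces below the threshold

In this subsection $\theta_1<1/\sqrt2$. Let $T$ be the operator with kernel $K$ on $L^2(\nu)$.

**Lemma 3.** The singular values of $T$ are the products (1) formed from the $\theta_{a,\ell}$. Moreover, $\sigma_j(T)\to\tau_j$ for each $j$, and $\|T\|_{\mathrm{HS}}^2\to\tau_1^2\mathcal R$.

*Proof.* Rotating $x$ makes $T$ a tensor product of one-dimensional operators. On $L^2(\mathbb R,dx)$, the factor with parameter $\theta$ has kernel proportional to
$$\exp\big(\theta xy-(1+2\theta^2)x^2/4-y^2/4\big).$$
Mehler's formula for the orthonormal Hermite functions $f_k$ reads
$$\sum_kr^kf_k(x)f_k(y)=\frac1{\sqrt{\pi(1-r^2)}}\exp\frac{4rxy-(1+r^2)(x^2+y^2)}{2(1-r^2)}.$$
Separate dilations of $x$ and $y$ match the two exponents when $r/(1+r^2)=\theta/\sqrt{1+2\theta^2}$, that is, when $\theta^2=r^2/(1+r^4)$. So the singular values of the factor are $cr^k$ for some $c>0$. Its squared Hilbert–Schmidt norm is $(1-2\theta^2)^{-1/2}=\sqrt{1+r^4}/(1-r^2)$, which gives $c=(1+r^4)^{1/4}$.

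Since $r_{a,\ell}^2\le C/a$, the prefactor in (1) converges. The products above any fixed level involve only boundedly many $a$ and bounded exponents, so $\sigma_j(T)\to\tau_j$. Finally,
$$\prod_a(1-2\theta_{a,\ell}^2)^{-1/2}\to e^v\prod_a(1-2\theta_a^2)^{-1/2}=\tau_1^2\mathcal R.\qquad∎$$

By (4) and Lemma 1, $\mathbb E(K_{ij}\wedge\ell)^{p_0}\le C$ for $i\ne j$. Lemma 2 with $\kappa>1$ then gives, for some $\epsilon\in(0,p_0-2)$,
$$\mathbb E\sum_j(A_{ij}-\hat A_{ij})^2\le Cn_i^{-1-\epsilon},\qquad\mathbb E\sum_jA_{ij}^2\le C/n_i.\tag{5}$$

In the causal case, put $N=\lceil e^{\sqrt{\log\ell}}\rceil$, and let the superscript $\circ$ set the first $N$ rows to zero. In the bidirectional case, put $N=\ell$ and let $\circ$ do nothing.

Let $R=(\log\ell)^{2/\epsilon}$. Define $Y_{ij}=H_{ij}^\circ(K_{ij}\wedge R)\mathbf 1\{i\ne j\}$, and let $T_R$ have kernel $K\wedge R$. By (4) and (5),
$$\mathbb E\|A^\circ-Y\|_{\mathrm F}^2\to0,\qquad\|T-T_R\|_{\mathrm{HS}}\to0.\tag{6}$$
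Write $m_p=\operatorname{tr}(T_RT_R^*)^p$. Lemma 3 and the bound $\sigma_j(T_R)^2\le C/j$ give
$$m_1\to\tau_1^2\mathcal R,\qquad m_p\to\sum_j\tau_j^{2p}\quad\text{for fixed }p\ge2.\tag{7}$$

**Lemma 4.** Uniformly for $1\le p\le(\log\log\ell)^2$,
$$\mathbb E\big|\operatorname{tr}(YY^\top)^p-m_p\operatorname{tr}(H^\circ H^{\circ\top})^p\big|^2\to0 .$$

*Proof.* The difference is a sum $\sum_\pi H_\pi(K_\pi-m_p)$ over closed walks $\pi$ of length $2p$. Here $H_\pi$ is the product of the entries of $H^\circ$ along the walk, and $K_\pi$ is the product of the factors $(K_{ij}\wedge R)\mathbf 1\{i\ne j\}$. Both $K_\pi$ and $m_p$ lie in $[0,R^{2p}]$.

Suppose two walks $\pi,\pi'$ together use $4p$ distinct indices. With Gaussian vectors in place of the $x_i$, the variables $K_\pi$ and $K_{\pi'}$ would be independent with mean $m_p$. So Lemma 1 gives
$$|\mathbb E(K_\pi-m_p)(K_{\pi'}-m_p)|\le CpR^{4p}\ell^{-1/3}.$$

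To weigh the walks, put $G_{ij}=1/\max(i,j,N)\ge H^\circ_{ij}$. This matrix has the form $\min(u_i,u_j)$ with $u_i>0$, so it is positive semidefinite. It is entrywise at most the matrix $1/\max(i,j)$, which is the causal $HH^\top$. Hence $\|G\|_{\mathrm{op}}\le4$ and $(G^k)_{ii}\le4^{k-1}G_{ii}$.

Also $\operatorname{tr}G\le1+\log\ell$ and $\sum_iG_{ii}^2\le2/N$. This yields three bounds.

- All walks together have weight at most $4^{2p}(1+\log\ell)$.
- Walks with the same index at two given steps, $k$ steps apart, have weight at most $\sum_i(G^k)_{ii}(G^{2p-k})_{ii}\le4^{2p}/N$.
- Pairs of walks that meet at given steps have weight at most $\sum_i((G^{2p})_{ii})^2\le4^{4p}/N$.

The second moment is therefore at most $Cp^2(4R)^{4p}(N^{-1}+\ell^{-1/3})\log^2\ell$. This tends to zero because $p\log R=O((\log\log\ell)^3)$. ∎

## Appendix B. Proofs of main results

### B.1 Proof of Theorem 1

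**Singular values and stable rank.** Here $\operatorname{tr}(HH^\top)^p=1$. By Lemma 4, (6) and (7),
$$\|A\|_{\mathrm F}^2\to\tau_1^2\mathcal R,\qquad \sum_j\sigma_j(A)^{2p}\to\sum_j\tau_j^{2p}\quad(p\ge2).$$
So the measures $\sum_j\sigma_j(A)^4\delta_{\sigma_j(A)^2}$ converge weakly to $\sum_j\tau_j^4\delta_{\tau_j^2}$. Parts 1 and 2 follow.

**Eigenvalues.** Fix $p\ge3$. The proof of Lemma 4, applied to directed cycles of length $p$, gives $\operatorname{tr}Y^p-\operatorname{tr}T_R^p\to0$. By (6), $\operatorname{tr}A^p-\operatorname{tr}T^p\to0$.

Let $\varphi$ be the density of $\nu$. Then $K(x,y)\varphi(y)=\varphi(y-B^\top x)$. With cyclic indices, a linear change of variables gives
$$\operatorname{tr}T^p=\int\prod_{k=1}^p\varphi(y_{k+1}-B^\top y_k)\,dy=\frac1{\det(I-B^p)}\to\prod_a\frac1{1-\xi_a^p}=\sum_{(k_a)}\Big(\prod_a\xi_a^{k_a}\Big)^p.$$
The limit uses Schur's inequality, which gives $|\lambda_a(B)|^2\le C/a$.

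Schur's inequality also gives $\sum_j|\lambda_j(A)|^2\le\|A\|_{\mathrm F}^2$. Pass to a subsequence on which the Frobenius norm and all these traces converge almost surely. Every termwise limit point $(\lambda_j)$ of the eigenvalues, ordered by modulus, then has the displayed power sums for all $p\ge3$. These sums determine the meromorphic function $\sum_j\lambda_j^3/(1-z\lambda_j)$, and hence the nonzero $\lambda_j$ with their multiplicities. ∎

### B.2 Proof of Theorem 2

**Step 1: the counting law.** For $i,j>N$ we have $(H^\circ H^{\circ\top})_{ij}=1/\max(i,j)$. Replace sums by integrals and substitute $i=e^u$. For fixed $p$, with cyclic indices, this gives
$$\operatorname{tr}(H^\circ H^{\circ\top})^p\sim\int_{[\log N,\log\ell]^p}\prod_ke^{-|u_k-u_{k+1}|/2}\,du\sim\frac{\log\ell}{2\pi}\int_{\mathbb R}\frac{d\omega}{(1/4+\omega^2)^p}.$$
The last step uses dominated convergence and Fourier inversion.

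By Lemma 4 and (7), $\|Y\|_{\mathrm F}^2/\log\ell\to\tau_1^2\mathcal R$. For $p\ge2$ they give
$$\frac1{\log\ell}\sum_j\sigma_j(Y)^{2p}\to\frac1{2\pi}\sum_j\int_{\mathbb R}\Big(\frac{\tau_j^2}{1/4+\omega^2}\Big)^pd\omega .$$
Thus the measures $(\log\ell)^{-1}\sum_j\sigma_j(Y)^4\delta_{\sigma_j(Y)^2}$ converge in moments to a compactly supported measure without atoms. The set of $\omega$ with $\tau_j^2/(1/4+\omega^2)>t^2$ has length $2\sqrt{(\tau_j^2/t^2-1/4)_+}$. This proves the counting law for $Y$.

By (5) and (6), $\mathbb E\|A-Y\|_{\mathrm F}^2=O(\log N)=o(\log\ell)$. Mirsky's inequality transfers the counting law and the Frobenius limit to $A$.

**Step 2: the norm of $A^\circ$.** Take $p=\lfloor(\log\log\ell)^2\rfloor$ in Lemma 4. Then
$$\|Y\|_{\mathrm{op}}^{2p}\le C\,(2\|T_R\|_{\mathrm{op}})^{2p-2}\log\ell+o_{\mathbb P}(1).$$
Since $\tau_1\ge1$, taking roots gives $\|Y\|_{\mathrm{op}}\le2\tau_1+o_{\mathbb P}(1)$. Step 1 gives the matching lower bound. Together with (6) and Theorem 1, this proves part 3.

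**Step 3: tightness of the full norm.** By (5), $\mathbb E\|A-\hat A\|_{\mathrm F}^2\le C$, so it suffices to bound $\hat A$. Let $I_s$ be the set of indices in $[2^s,2^{s+1})$. For $s\le r$ put
$$U_{r,s}=2^{-r-s}\sum_{i\in I_r,\ j\in I_s,\ i\ne j}(K_{ij}\wedge\ell)^2 .$$

Truncate $K_{ij}$ at $2^{s/24}$. The discarded part of $U_{r,s}$ has mean $O(2^{-\epsilon s/24})$. The remaining part has mean at most a constant $C_0$. By Lemma 1, its variance is $O(2^{s/6}(2^{-s}+\ell^{-1/3}))=O(2^{-s/6})$. Hence $\mathbb E(U_{r,s}-C_0)_+\le C2^{-cs}$, and so $\mathbb E\max_sU_{s+k,s}\le C$ uniformly in $k$.

The block $I_{s+k}\times I_s$ of $\hat A$ has squared Frobenius norm at most $2^{-k}U_{s+k,s}$. For fixed $k$, these blocks occupy disjoint rows and disjoint columns. Therefore $\mathbb E\|\hat A\|_{\mathrm{op}}\le C\sum_k2^{-k/2}\le C$. Finally, $\|A\|_{\mathrm{op}}\ge1$ because $A$ is stochastic. This proves part 2. ∎

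### B.3 Proof of Theorem 3

Put $\Gamma=4B^\top B(I+2B^\top B)^{-1}=\operatorname{diag}(\gamma_{a,\ell})$, which is tame. A Gaussian integral gives
$$c(y,y'):=\mathbb EK(g,y)K(g,y')=\sqrt{w(y)w(y')}\;\rho(y,y'),$$
where
$$w(y)=\det(I+2B^\top B)^{-1/2}e^{y^\top\Gamma y/2},\qquad\rho(y,y')=e^{-(y-y')^\top\Gamma(y-y')/8}.$$
The function $w$ is bounded below by a positive constant. Define $w_\star$ by $\mathbb P(w(g)>w_\star)=1/\ell$.

Let $m$ be the multiplicity of $\theta_1$ in the limit profile. Split $y=(y^+,y^-)$ after its first $m$ coordinates, and split $y^\top\Gamma y/2=Q^+(y)+Q^-(y)$ accordingly.

**Step 1: the tail of $w$.** Fix $\alpha'\in(\alpha,1)$ with $\alpha'\gamma_{m+1}<1$. Then the variables $e^{\alpha'Q^-(g)}$ are uniformly integrable. Let $\bar F(q)=\mathbb P(Q^+(g)>q)$.

Given the direction of $g^+$, the variable $Q^+(g)$ is a Gamma$(m/2)$ variable times a factor that tends uniformly to $\gamma_1$. The Gamma tail is asymptotic to a multiple of $q^{m/2-1}e^{-q}$. It follows that

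- $\bar F(q-s)/\bar F(q)\to e^{\alpha s}$ as $q,\ell\to\infty$, locally uniformly in $s$;
- $\bar F(q-s)\le Ce^{\alpha's}\bar F(q)$ for all $q$ and all $s\ge0$.

Put $q_\star=\log(w_\star/w(0))$, and condition on $g^-$. For fixed $u>0$, uniformly over measurable $|f|\le1$,
$$\mathbb E[f(g^-);\,w(g)>uw_\star]=\bar F(q_\star)\Big(u^{-\alpha}\,\mathbb E\big[f(g^-)e^{\alpha Q^-(g)}\big]+o(1)\Big).$$
The choice $f=1$, $u=1$ shows that $\bar F(q_\star)\asymp1/\ell$. Hence $w_\star=\ell^{\gamma_1+o(1)}$, and
$$\ell\,\mathbb E[f(g^-);\,w(g)>uw_\star]=u^{-\alpha}\,\mathbb Ef(\zeta)+o(1).\tag{8}$$
Here $\zeta$ has independent $\mathcal N(0,(1-\alpha\gamma_{a,\ell})^{-1})$ coordinates, indexed by $a>m$. The second property of $\bar F$ also gives
$$\ell\,\mathbb P(w(g)>uw_\star)\le Cu^{-\alpha'},\qquad0<u\le1.\tag{9}$$

**Step 2: overlaps of extreme keys.** Fix $\varepsilon>0$. Take finitely many independent Gaussian vectors, each conditioned on $w>\varepsilon w_\star$, and let $y,y'$ be two of them. By (8), the ratios $w/w_\star$ become independent Pareto variables of index $\alpha$ on $(\varepsilon,\infty)$. They are asymptotically independent of the lower coordinates, which may be replaced by independent copies of $\zeta$.

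Consider $\sum_{a>D}\gamma_{a,\ell}(\zeta_a-\zeta_a')^2$. As $\ell\to\infty$ and then $D\to\infty$, its mean tends to $8v$ and its variance tends to zero. So the lower coordinates contribute to $\rho(y,y')$ the limiting factor
$$\exp\Big(-v-\frac18\sum_{a>m}\gamma_a(\zeta_a-\zeta_a')^2\Big).$$

Suppose $m=1$. Then $\gamma_{1,\ell}\,y_1^2/2=q_\star+O_{\mathbb P}(1)$. So $|y_1|\to\infty$ and $|y_1|-|y_1'|\to0$. The signs are uniform and independent of everything else. The first coordinate therefore contributes the indicator that the signs agree.

Suppose $m\ge2$. Given $y^-$, the vector $y^+$ is a Gaussian conditioned on $Q^+>q$, where $q=q_\star+O_{\mathbb P}(1)$. Put $r^2=2q/\gamma_{1,\ell}$. The event $Q^+>q$ forces $|y^+|>r$. A ball of fixed radius that meets $\{|y^+|>r\}$ subtends a solid angle $O(r^{1-m})$. Its intersection with that set thus has Gaussian measure $O(r^{-1}e^{-r^2/2})$, uniformly in its center.

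On the other hand, keeping only the first two coordinates gives
$$\bar F(q)\ge c\,r^{-1}e^{-r^2/2}\int_{-r}^re^{-(1-\gamma_{2,\ell}/\gamma_{1,\ell})z^2/2}\,dz .$$
The integral tends to infinity. Hence $|y^+-y'^+|\to\infty$ and $\rho(y,y')\to0$.

In both cases, the overlaps converge jointly with the weights to the array defined in Section 3.4.

**Step 3: the Poisson limit.** Let $\mathcal J=\{j:w(x_j)>\varepsilon w_\star\}$. Let $\Psi\ge0$ be a bounded Lipschitz function of the variables $\log(w(x_j)/w_\star)$ and $\rho(x_j,x_k)$ with $j,k\le p$. Write $\bar\Psi$ for its mean under the limit law of Step 2. For each fixed $p'\ge p$, Lemma 1 and Steps 1–2 give
$$\ell^{p'}\,\mathbb E[\Psi;\ 1,\dots,p'\in\mathcal J]\to\varepsilon^{-\alpha p'}\bar\Psi .$$
Here the coupling changes the event with probability $o(\ell^{-p'})$, by (8). The Bonferroni inequalities then yield
$$\binom\ell p\mathbb E\big[\Psi;\ \mathcal J=\{1,\dots,p\}\big]\to e^{-\varepsilon^{-\alpha}}\frac{\varepsilon^{-\alpha p}}{p!}\bar\Psi .$$

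By exchangeability, given $|\mathcal J|$, the set $\mathcal J$ is uniform and independent of the weights and overlaps. So the array $(w(x_j)/w_\star,\ j/\ell,\ \rho(x_j,x_k))_{j,k\in\mathcal J}$ converges in law to the array $(w_j,t_j,\rho_{jk})$ restricted to the points above $\varepsilon$.

**Step 4: extreme columns have no dominant entries.** For a large constant $L$, put
$$\mathcal Y=\{y:\ \varepsilon w_\star<w(y)\le Lw_\star,\ \ Q^-(y)\le L\}.$$
By (8) and Lemma 1, with probability as close to one as we wish, every $j\in\mathcal J$ has $x_j\in\mathcal Y$ and $j>\ell/L$. In Steps 4 and 5 we consider only such columns. Every row that sees them has $n_i>\ell/L$.

Fix $\delta<(1-\gamma_1/2)^2$. We claim that
$$\sup_{y\in\mathcal Y}\mathbb E\big[K(g,y)^2;\ K(g,y)>\tfrac12(\ell/L)^{1-\delta}\big]=o(w_\star).\tag{10}$$
Under the probability measure $K(x,y)^2\nu(dx)/w(y)$, the vector $z=B^\top x$ is Gaussian with mean $\bar z=\Gamma y/2$ and covariance $\Gamma/4$. Moreover,
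$$\log K(x,y)=z^\top y-|z|^2/2\le z^\top(y-\bar z)+|\bar z|^2/2 .$$
The right side is Gaussian. On $\mathcal Y$, its variance is at most $y^\top\Gamma y/4=O(\log\ell)$, and its mean is
$$\tfrac12y^\top\Gamma(I-\Gamma/4)y=\big(1-(1-\gamma_1/2)^2+o(1)\big)\log\ell .$$
Chebyshev's inequality proves (10).

**Step 5: the Gram matrix of the extreme columns.** Since $2-\gamma_1=2/(1+2\theta_1^2)<\min(1,\theta_1^{-2})$, we can apply Lemma 2 with some $\kappa\in(2-\gamma_1,1)$, decreasing $\delta$ if needed. Then
$$\mathbb E\|E\|_{\mathrm F}^2=O(\ell^{1-\kappa})=o(w_\star/\ell).\tag{11}$$
Apply Lemma 1 with $x_j$ constructed first, and use (10) and $\mathbb P(x_j\in\mathcal Y)=O(1/\ell)$. This gives $\mathbb E[F_{ij}^2;\,x_j\in\mathcal Y]=o(w_\star/\ell^3)$. So the extreme columns of $A-\hat A$ have total squared norm $o_{\mathbb P}(w_\star/\ell)$.

Fix $j,k>\ell/L$, possibly equal, and let $\Omega_{jk}=\{x_j,x_k\in\mathcal Y\}$. We have
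$$(\hat A^\top\hat A)_{jk}=\sum_{i\ne j,k}H_{ij}H_{ik}X_i,\qquad X_i=(K_{ij}\wedge n_i)(K_{ik}\wedge n_i)\le\ell^2 .$$
For $i\ne i'$, apply Lemma 1 with $x_j,x_k$ constructed first, and replace $x_i,x_{i'}$ by $g_i,g_{i'}$. Given $x_j,x_k\in\mathcal Y$, the two resulting variables are independent. By (10) and Cauchy–Schwarz, each has mean $c(x_j,x_k)+o(w_\star)$. Each has second moment $O(\ell^2w_\star)$.

Up to negligible errors, it follows that
$$\mathbb E\Big[\Big(\sum_{i\ne j,k}H_{ij}H_{ik}\big(X_i-c(x_j,x_k)\big)\Big)^2;\ \Omega_{jk}\Big]\le\Big(C\frac{w_\star}\ell+o\Big(\frac{w_\star^2}{\ell^2}\Big)\Big)\mathbb P(\Omega_{jk}).$$
Now $w_\star/\ell\to\infty$ and $\sum_{j,k}\mathbb P(\Omega_{jk})=O(1)$. Also $\ell\sum_{i\ne j,k}H_{ij}H_{ik}=h(j/\ell,k/\ell)+o(1)$. Therefore
$$\max_{j,k\in\mathcal J}\Big|\frac\ell{w_\star}(A^\top A)_{jk}-h\Big(\frac j\ell,\frac k\ell\Big)\frac{c(x_j,x_k)}{w_\star}\Big|\to0 .$$
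By Step 3, the $\mathcal J\times\mathcal J$ block of $(\ell/w_\star)A^\top A$ converges in law to the section of $\mathcal G$ on $\{k:w_k>\varepsilon\}$.

**Step 6: the other columns.** Put $A'=\hat A+F$. By Lemma 1 and Markov's inequality, $\mathbb E[(K_{ij}\wedge\ell)^2\mid x_j]\le Cw(x_j)$ outside a negligible event determined by $x_j$. Since $\sum_iH_{ij}^2\le2/j$, Lemma 2 then gives
$$\mathbb E\big[|A'e_j|^2\mid x_j\big]\le Cw(x_j)/j .$$

Fix $s\in(\alpha',1)$. Use the inequality $1\wedge\sum u_j\le\sum u_j^s$, conditional Jensen, and (9) with Lemma 1. For $\varepsilon\le1/2$ we get
$$\mathbb E\Big[1\wedge\frac\ell{w_\star}\sum_{j\notin\mathcal J}|A'e_j|^2\Big]\le C\sum_j\Big(\frac\ell j\Big)^s\,\mathbb E\Big[\Big(\frac{w(x_j)}{w_\star}\Big)^s;\ j\notin\mathcal J\Big]+o(1)\le C\varepsilon^{s-\alpha'}+o(1).$$
By (11), a bound of the same form holds for $A$.

**Step 7: conclusion.** By the Poisson mapping theorem, the pairs $(\mathcal G_{kk},t_k)$ form a Poisson process with intensity $\alpha u^{-\alpha-1}du\otimes h(t,t)^\alpha dt$. The second factor is a finite measure. In the causal case it is $t^{-\alpha}(1-t)^\alpha dt$. Since $\alpha<1$, we have $0<\operatorname{tr}\mathcal G<\infty$ almost surely. By Step 5, the finite sections of $\mathcal G$ are positive semidefinite.

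Passing from a positive semidefinite matrix to a principal section can only decrease its ordered eigenvalues. The $l^1$ change in those eigenvalues therefore equals the trace that was removed. Apply this to $A^\top A$ and to $\mathcal G$, and let $\varepsilon\to0$ in Steps 5 and 6. We obtain
$$\frac\ell{w_\star}\big(\sigma_j(A)^2\big)_j\Longrightarrow\big(\lambda_j(\mathcal G)\big)_j\quad\text{in }l^1 .$$
In the same way, the ordered diagonal entries converge jointly with their positions. Since $w_\star/\ell=\ell^{\gamma_1-1+o(1)}$, this proves parts 1, 2 and 4, and the convergence in part 3.

Finally, $\|\mathcal G\|_{\mathrm{op}}\ge\max_k\mathcal G_{kk}$, with equality when $m\ge2$. The ratio $\operatorname{tr}\mathcal G/\max_k\mathcal G_{kk}$ has the law of $\sum_kw_k/w_1$. Conditioning on $w_1$, its mean is
$$1+\frac\alpha{1-\alpha}\,\mathbb Ew_1^{-\alpha}=\frac1{1-\alpha}=\frac{4\theta_1^2}{2\theta_1^2-1}.\qquad∎$$

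### B.4 Proof of Theorem 4

We use the continuity of entropy: probability vectors of length $n$ at $l^1$ distance $u$ have entropies that differ by at most $u\log n+\log2$. By this and Mirsky's inequality, an error that is a small fraction of the nuclear norm has a small effect on both limits. The symbol $\odot$ denotes the entrywise product.

**Step 1: the Cesàro matrix.** We refine the dyadic decomposition used in [2]. Fix a small $\eta>0$ and cut the indices at the powers of $1+\eta$. In each row block, the part of $H$ to the left of the diagonal block has rank at most one and norm at most 2. Deleting these parts and the last block costs $O_\eta(\log\ell)$ in nuclear norm.

A diagonal block starting at $n$ has size $q=\eta n+O(1)$. Up to row factors $1+O(\eta)$, it equals $1/n$ times the lower triangular $q\times q$ matrix of ones. That matrix has singular values
$$\frac1{2\sin\frac{(2k-1)\pi}{4q+2}}=\frac q{\pi k}+O\Big(1+\frac q{k^2}\Big),\qquad1\le k\le q .$$
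So, up to relative error $O(\eta)$ and $l^1$ error $O(1)$, the block contributes the list $(\eta/\pi k)_{k\le q}$.

Over all blocks, the entries $x$ of these lists satisfy
$$\sum x\sim\frac\eta{\log(1+\eta)}\,\frac{\log^2\ell}{2\pi},\qquad\sum x\log\frac1x\sim\frac\eta{\log(1+\eta)}\,\frac{\log^3\ell}{6\pi}.$$
Letting $\eta\to0$ gives
$$\|H\|_*\sim\frac{\log^2\ell}{2\pi},\qquad\log\operatorname{erank}_1(H)\sim\frac13\log\ell.\tag{12}$$

**Step 2: independent tokens.** We may assume that $B$ is supported on the first $2d$ coordinates. The corresponding columns of $\sqrt\ell\,O$ have the law of $X(X^\top X/\ell)^{-1/2}$, where $X$ is an $\ell\times2d$ standard Gaussian matrix.

Replacing them by $X$ multiplies every entry of $A$ by $1+O_{\mathbb P}(\ell^{-1/2}\log\ell)$, uniformly. Since $\|\cdot\|_*\le\sqrt\ell\,\|\cdot\|_{\mathrm F}$, Theorem 2 shows that this costs $O_{\mathbb P}(\log^{3/2}\ell)$ in nuclear norm. From now on $K_{ij}=K(g_i,g_j)$.

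Mehler's formula gives the pointwise singular expansion $K(x,y)=\sum_j\sigma_j(T)\phi_j(x)\psi_j(y)$. Identify $\phi_j$ with the vector $(\phi_j(g_i))_i$, and likewise $\psi_j$. For a deterministic matrix $D$, its singular value decomposition and Cauchy–Schwarz give
$$\mathbb E\|D\odot\phi_j\psi_j^\top\|_*\le\|D\|_*.\tag{13}$$
At most $d$ of the $r_{a,\ell}$ are nonzero. So $\sum_j\sigma_j(T)\to\sum_j\tau_j<\infty$, with uniformly small tails. In particular, $\|H\odot K\|_*=O_{\mathbb P}(\log^2\ell)$.

**Step 3: the normalizers.** Take $\delta$ small. By (2)–(4), outside an event of probability $O(n^{-1-c})$,
$$\max_{j\le n}K_{nj}\le n^{1-\delta},\qquad e^{|B^\top g_n|^2}\le n^{1-2\delta}.$$
Condition on a $g_n$ satisfying the second bound. The variables $K_{nj}\wedge n^{1-\delta}$ with $j<n$ are independent with mean $1-O(n^{-\delta})$. Chernoff's inequality and a union bound give $\max_{n>\log\ell}|Z_n-1|\to0$.

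The first $\log\ell$ rows of $A$ and of $H\odot K$ have nuclear norm $O_{\mathbb P}(\log\ell)$. Hence $\|A-H\odot K\|_*=o_{\mathbb P}(\log^2\ell)$.

**Step 4: a tensor product.** By (13), at a small relative cost we may keep only the terms of $K$ with $\sigma_j(T)>\eta$. There are boundedly many of them. By (4), their singular functions are uniformly bounded in $L^{p_0}(\nu)$.

Cut the indices into intervals with lengths between $\log\ell$ and $3\log\ell$. Let $\bar H$ be obtained by averaging $H$ over products of these intervals. Row $i$ of $H-\bar H$ has norm $O(\sqrt{\log\ell}/i)$, so $\|H-\bar H\|_*=O(\log^{3/2}\ell)$. By (13), we may replace $H$ by $\bar H$.

Write the singular value decomposition $\bar H=\sum_k\bar\sigma_ku_kv_k^\top$, where $u_k$ and $v_k$ are constant on each interval. We are left with
$$\sum_{j,k}\sigma_j(T)\,\bar\sigma_k\,(\phi_j\odot u_k)(\psi_j\odot v_k)^\top .$$

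By the law of large numbers, on each interval the averaged Gram matrix of the retained $\phi_j$ tends to the identity in $L^1$. Replace them on that interval by the nearest family that is exactly orthonormal for the averaged inner product. The mean squared change is $o(1)$. Do the same for the $\psi_j$. By Cauchy–Schwarz, the expected cost in nuclear norm is $o(\|\bar H\|_*)$.

After this replacement, both families $(\phi_j\odot u_k)_{j,k}$ and $(\psi_j\odot v_k)_{j,k}$ are orthonormal. The nonzero singular values are then exactly the products $\sigma_j(T)\bar\sigma_k$. Their sum is $\|\bar H\|_*\sum_{\sigma_j(T)>\eta}\sigma_j(T)$, and their normalized entropy is $\log\operatorname{erank}_1(\bar H)+O_\eta(1)$. Applying (12) and letting $\eta\to0$ proves the theorem. ∎
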